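# A Stochastic Approximation Algorithm and Matching Hardness Results for Fixed Prices in Network Revenue Management Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how closely an efficient algorithm can approach the best fixed prices in network revenue management. Requests arrive as independent stationary Poisson processes over a horizon of length $\tau$. The demand for each itinerary depends on its own price and vanishes at a finite price, and the revenue rates are smooth and strongly concave. The standard deterministic approximation can lose an amount of order $\sqrt\tau$ against the best fixed prices. When requests may be rejected, we give a stochastic approximation algorithm that, from any starting point and together with a known booking rule, loses $O(\tau^{1/3})$ against the best combination of fixed prices and dynamic booking policy. The loss is bounded independently of $\tau$ when the demand rates in the deterministic approximation are bounded away from zero. The constants are polynomial in the size of the network, the demand parameters and the largest subdeterminant of the leg-itinerary matrix, which is one for single hub networks. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial time algorithm improves the exponent $1/3$ with such constants. When requests must be served whenever seats are available, the best possible exponent in the same sense is $1/2$. Both hardness results hold for single hub networks with linear demand.

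An airline that commits to its prices before the selling season can respond to random demand only by deciding which requests to accept. To first order, neither the randomness nor the response matters. Prices computed from expected demands, with no rejections at all, lose $O(\sqrt\tau)$ out of a revenue of order $\tau$. Simulation based optimization tries to recover the avoidable part of this loss. Kunnumkal and Topaloglu (2010) use stochastic gradients to search for fixed prices when every request that fits must be served. They report substantial gains from prices that are close to the deterministic ones. Their convergence result, however, concerns the Kuhn Tucker points of a smoothed objective that need not be concave. It leaves open whether the best fixed prices can be found efficiently, or whether any efficient fixed price method can match their revenue.

In this paper, we answer both questions for independent stationary Poisson demand with regular demand curves. The first answer is negative. Without rejections, no polynomial time algorithm has a better worst case exponent than the deterministic approximation, unless $\mathrm{NP}=\mathrm{RP}$. The second answer is positive. Once rejections are allowed, a simple stochastic approximation algorithm comes within $O(\tau^{1/3})$ of every fixed price policy, including those that use optimal dynamic booking decisions. If the deterministic approximation assigns every itinerary a demand rate bounded away from zero, then it comes within a constant. Allowing rejections enlarges the set of policies and yet makes the optimization problem easier.

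There are two difficulties behind the positive result. First, the expected revenue need not be concave in the demand rates, even if the booking decisions are made in hindsight. We give up its gradient and move along the difference between the marginal revenue of an itinerary and a sampled displacement cost. This direction satisfies a global concavity inequality up to a small additive error. Second, the loss from making booking decisions online can grow as the reciprocal of the smallest demand rate. We therefore keep all rates above a floor $\delta$. The floor costs order $\tau\delta^2$ and the booking decisions cost order $1/\delta$, which balance at $\tau^{1/3}$. Our first hardness result shows that the resulting exponent belongs to the problem and not to the method.

Simulation based methods for network revenue management include those of Bertsimas and de Boer (2005) and van Ryzin and Vulcano (2008) for nested booking controls, and that of Topaloglu (2008) for bid prices. None of them has a global guarantee. Chen, He, Hu and Ye (2025) obtain global convergence for a booking limit model through hidden convexity. All of these papers take the prices as given.

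The $O(\sqrt\tau)$ bound for fixed prices is due to Gallego and van Ryzin (1997). To our knowledge, it is the best earlier guarantee against the optimal fixed price policy for a method whose running time is polynomial in the size of the network. Weatherford (1997) and Kocabıyıkoğlu, Popescu and Stefanescu (2014) study the joint choice of prices and allocations for one resource. Jasin (2014) and Wang and Wang (2022) obtain logarithmic and constant losses under regularity conditions, but their policies change the prices throughout the horizon. For given prices, Bumpensanti and Wang (2020) and Vera and Banerjee (2021) give booking policies with bounded loss. Arlotto and Gurvich (2019) show, for one resource, that such bounds must deteriorate when some request type is rare.

We borrow several ideas. Our booking rule and the argument for its guarantee are from Vera and Banerjee (2021). Sampling the dual variables of the hindsight linear program goes back to Talluri and van Ryzin (1999). Epstein and Ma (2024) optimize a hindsight objective for inventory placement and obtain constant factor guarantees. Mendler-Dünner, Perdomo, Zrnic and Hardt (2020) use strong convexity to absorb the effect of decisions on distributions. Our step sizes and weights follow Lacoste-Julien, Schmidt and Bach (2012).

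Our contributions, all under the assumptions in Section 1, are the following. 1) We give a polynomial time algorithm whose loss against the best fixed price policy is $O(\min\{\tau^{1/3},\rho^{-2}\})$, where $\rho$ is the smallest demand rate in the deterministic approximation. The capacities and initial prices are arbitrary, and the dual solutions need not be unique. 2) We show that the exponent $1/3$ is optimal for polynomial time algorithms, unless $\mathrm{NP}=\mathrm{RP}$. 3) We show that the corresponding exponent without rejections is $1/2$. This holds even on instances where our algorithm, using rejections, has a loss that is independent of $\tau$.

The paper proceeds as follows. Section 1 describes the two pricing problems. Section 2 relaxes the booking decisions, and Section 3 constructs our search direction. Section 4 gives the algorithm and its guarantee. Section 5 gives the hardness results, and Section 6 concludes. The appendices prove the supporting propositions and state the two results that we quote.

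## 1 Problem Formulation

There are $m$ flight legs and $n$ itineraries. Itinerary $j$ uses one seat on each leg in the nonempty set $\mathcal L_j$. We let $a_j\in\{0,1\}^m$ be the indicator vector of this set and $A$ be the matrix with columns $a_j$. The vector of initial capacities is $c\in\mathbb Z_+^m$. The horizon is $[0,\tau]$, where $\tau$ is a positive integer.

Prices are chosen at time zero and never change. We describe them through their demand rates. If we charge $p_j(\lambda_j)$, where $\lambda_j\in[0,\pi_j]$, then the requests for itinerary $j$ form a Poisson process with rate $\lambda_j$, independently across itineraries. This is the continuous time version of the demand model in Kunnumkal and Topaloglu (2010), and we do not smooth the sales. The revenue rate is $r_j(\lambda_j)=\lambda_jp_j(\lambda_j)$. We impose the following assumption throughout.

**Assumption.** *There is $M\ge1$ such that, for every $j$, we have $1/M\le\pi_j\le M$, the function $p_j$ is continuously differentiable on $[0,\pi_j]$ with $0\le p_j\le M$ and $|p_j'|\le M$, and $r_j(\lambda_j)+\lambda_j^2/(2M)$ is concave.*

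Linear demand satisfies the assumption, as does exponential demand shifted down to reach zero at a finite price. A concave function that vanishes at zero has a nonincreasing ratio to its argument. Therefore,

$$p_j(y)-p_j(\lambda_j)\ge\frac{\lambda_j-y}{2M}\qquad\text{for }0\le y\le\lambda_j\le\pi_j.\tag{1}$$

We let $\Delta$ be the largest absolute value of a subdeterminant of $A$, and $N\ge2$ be an upper bound on $m$, $n$, $M$ and $\Delta$. The symbol $C$ denotes a quantity bounded by a universal polynomial in $N$. Its value may change from line to line, but it never depends on $\tau$ or $c$. We write $[x]^+=\max\{x,0\}$ and use $\|\cdot\|$ for the Euclidean norm.

In a *single hub network*, every leg is inbound or outbound, and an itinerary uses at most one leg of each kind. In this case, $A$ is totally unimodular and $\Delta=1$. For general networks, $\Delta$ can be exponentially large.

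We let $R(\lambda)$ be the expected revenue when every request that fits is served. We let $V(\lambda)$ be the supremum of the expected revenue over nonanticipating policies that may reject requests. The two pricing problems are

$$R^*=\sup_{\lambda\in[0,\pi]}R(\lambda)\qquad\text{and}\qquad V^*=\sup_{\lambda\in[0,\pi]}V(\lambda).$$

The first is the problem addressed by Kunnumkal and Topaloglu (2010). Clearly, $R^*\le V^*$.

The deterministic approximation to both problems is

$$\max\Big\{\tau\sum_jr_j(\lambda_j):\ \tau A\lambda\le c,\ \lambda\in[0,\pi]\Big\}.\tag{2}$$

We let $\lambda^0$ be its unique solution and set $\rho=\min_j\lambda_j^0$. The value of (2) is at least $V^*$, as follows from (8) in Appendix C. Without rejections, the number of requests that find a given leg full is at most the excess of the total demand for that leg over its capacity. Under $\lambda^0$, this excess has mean at most $C\sqrt\tau$. Hence $R(\lambda^0)\ge V^*-C\sqrt\tau$.

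This loss can occur even with optimal booking decisions. Take one leg, one itinerary, $c=\tau$ and $p(\lambda)=2-\lambda$. Then $\lambda^0=1$ and $V(1)=\tau-\Theta(\sqrt\tau)$, whereas $R(1-\tau^{-1/3})=\tau-O(\tau^{1/3})$.

## 2 Relaxing the Booking Decisions

For prices $p$, capacities $x$ and demands $d$, we define the linear program

$$h(p,x,d)=\max\{p\cdot s:\ As\le x,\ 0\le s\le d\}.\tag{3}$$

We let $D(\lambda)$ be a vector of independent Poisson random variables with means $\tau\lambda_j$ and set

$$H(\lambda)=\mathbb E\{h(p(\lambda),c,D(\lambda))\},\qquad H^*=\max_{\lambda\in[0,\pi]}H(\lambda).$$

The maximum exists by continuity. The sales of any policy are feasible for (3) with the realized demands, so $V(\lambda)\le H(\lambda)$. Thus, $H^*$ is an upper bound in which the prices are still chosen in advance, but the bookings are chosen in hindsight.

To turn prices into a policy, we use the following rule of Vera and Banerjee (2021).

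**Booking Rule.** When a request for itinerary $j$ arrives with $t$ time units and capacities $x$ remaining, find an optimal solution $s$ to (3) with $d=t\lambda$. Accept the request if and only if $s_j\ge t\lambda_j/2$ and $x\ge a_j$.

Because this rule has a weak guarantee at very small rates, we restrict the search to the box

$$\Lambda=\prod_j[\delta,\pi_j],\qquad\text{where }\delta=\min\{\tau^{-1/3},1/M\}.$$

## 3 Stochastic Search Directions

By linear programming duality,

$$h(p,c,d)=\min_{\nu\ge0}\Big\{\nu\cdot c+\sum_jd_j[p_j-a_j\cdot\nu]^+\Big\}.$$

We let $\nu$ be a minimizer for $p=p(\lambda)$, selected by any fixed rule, and define

$$G_j(\lambda,d)=r_j'(\lambda_j)-\min\{p_j(\lambda_j),\,a_j\cdot\nu\},\qquad g(\lambda)=\mathbb E\{G(\lambda,D(\lambda))\}.\tag{4}$$

The direction $G$ raises the demand for an itinerary when its marginal revenue exceeds its displacement cost. The cost is capped at the price because an unprofitable request can be rejected.

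In general, $\tau g$ is not the gradient of $H$. In particular, it charges a price reduction to all requests, including the rejected ones. If an itinerary is so cheap that it is almost always rejected, then $H$ is nearly flat in its price, whereas $G$ still pushes the price up.

To analyze this direction, we compare it with other ways of selling the seats. A *sales plan* is a pair $(\mu,z)$ with $\mu\in\Lambda$ and $z=\mathbb E\{S\}$, where $S$ is a random vector satisfying $0\le S\le D(\mu)$ and $AS\le c$. By taking a conditional expectation, we can always make $S$ a function of $D(\mu)$. The value and the error of the plan are

$$W(\mu,z)=\sum_jp_j(\mu_j)z_j,\qquad e(\mu,z)=\sum_j\Big[\frac1{\mu_j}+\frac{(\tau\mu_j-z_j)^2}{\tau}\Big].$$

The error is bounded if the rates are bounded away from zero and the plan rejects $O(\sqrt\tau)$ requests on average. Since $e(\mu,z)\ge1/M$, an additive term $C$ can always be absorbed into $Ce(\mu,z)$.

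## 4 Stochastic Approximation Algorithm

We choose the prices as follows.

**Algorithm 1**

**Step 1.** Take any $\lambda^1\in\Lambda$ and set $k=1$.

**Step 2.** Draw a fresh sample $d^k$ of $D(\lambda^k)$ and compute $G(\lambda^k,d^k)$ from (4).

**Step 3.** Let $\lambda^{k+1}$ be the projection of $\lambda^k+\frac{8M}{k+1}G(\lambda^k,d^k)$ onto $\Lambda$.

**Step 4.** If $k<\tau$, replace $k$ by $k+1$ and return to Step 2. Otherwise, select $\hat\lambda$ among $\lambda^1,\ldots,\lambda^\tau$ with probabilities proportional to $1,\ldots,\tau$, and charge the prices $p(\hat\lambda)$.

The algorithm solves $\tau$ linear programs of the form (3), and the booking rule solves one more for each request. Our main result is the following, where $\rho^{-2}=\infty$ if $\rho=0$.

**Theorem 1** *Under the assumption in Section 1, for any network, capacities and initial point, the prices from Algorithm 1 together with the booking rule earn an expected revenue of at least*

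$$H^*-C\min\{\tau^{1/3},\rho^{-2}\}.$$

*The expectation includes the randomness of the algorithm. In particular, the same bound holds with $V^*$ or $R^*$ in place of $H^*$.*

**Proof** Set $\psi=\min\{\tau^{1/3},\rho^{-2}\}$. We use three facts, which are proved as Propositions 4, 5 and 6 in Appendices A, B and C.

**(A.1)** For every sales plan $(\mu,z)$ and every $\lambda\in\Lambda$,

$$W(\mu,z)-H(\lambda)\le\tau g(\lambda)\cdot(\mu-\lambda)-\frac{\tau}{4M}\|\mu-\lambda\|^2+Ce(\mu,z).$$

**(A.2)** For every $\lambda\in\Lambda$, the booking rule earns at least $H(\lambda)-C\sum_j1/\lambda_j$ in expectation.

**(A.3)** Some sales plan satisfies $W(\mu,z)\ge H^*-C\psi$ and $e(\mu,z)\le C\psi$.

Fix the plan in (A.3), and write $W$ and $e$ for its value and error. Let $\xi_k=\mathbb E\|\lambda^k-\mu\|^2$. The projection is nonexpansive, $\mu\in\Lambda$ and $\|G\|\le C$. Expanding the squared distance in Step 3 therefore gives

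$$\mathbb E\{g(\lambda^k)\cdot(\mu-\lambda^k)\}\le\frac{k+1}{16M}(\xi_k-\xi_{k+1})+\frac{C}{k+1}.$$

Define $\Psi(\lambda)=W-H(\lambda)+\frac{\tau}{8M}\|\lambda-\mu\|^2$. By (A.1),

$$\mathbb E\{\Psi(\lambda^k)\}\le\frac{\tau}{16M}\big[(k-1)\xi_k-(k+1)\xi_{k+1}\big]+\frac{C\tau}{k+1}+Ce.$$

Multiply by $k$ and add over $k=1,\ldots,\tau$. The terms in brackets telescope to a nonpositive number. Dividing by $\tau(\tau+1)/2$, we obtain

$$\mathbb E\{\Psi(\hat\lambda)\}\le Ce.\tag{5}$$

It remains to account for the booking rule. Let $C_1$ be the constant in (A.2). For $\lambda\in\Lambda$,

$$\frac{C_1}{\lambda_j}\le\frac{C_1}{\mu_j}+\frac{C_1|\lambda_j-\mu_j|}{\delta\mu_j}\le\frac{C_1}{\mu_j}+\frac{\tau}{8M}(\lambda_j-\mu_j)^2+\frac{2MC_1^2}{\tau\delta^2\mu_j^2}.$$

Since $\tau\delta^2\mu_j\ge\tau\delta^3\ge M^{-3}$, the last term is at most $C/\mu_j$. Thus, by (A.2), the booking rule at rates $\lambda$ earns at least $W-\Psi(\lambda)-Ce$. Taking $\lambda=\hat\lambda$ and using (5) and (A.3) completes the proof. $\Box$

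Exact arithmetic is not needed in Algorithm 1. Rounding each iterate within $\Lambda$ to accuracy $\tau^{-2}$ adds at most $C\tau^{-2}$ to the recursion for $\xi_{k+1}$, and hence at most $C$ to (5). Sampling each $d^k$ within total variation distance $\tau^{-2}$ also changes the expected revenue by at most $C$.

## 5 Computational Limits

We now show that the exponent in Theorem 1 cannot be improved, and that the option to reject requests is essential.

### 5.1 Hardness Results

We call a randomized algorithm *efficient* if its running time is polynomial in $N$, $\tau$ and the encoding length of the instance. All instances in this section have a single hub and linear demand with rational coefficients. The class RP consists of the decision problems solvable in randomized polynomial time with one sided error.

**Theorem 2** *Fix $\alpha,\gamma>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient algorithm returns, for every single hub instance with linear demand, rates $\lambda$ such that $\mathbb E\{V^*-V(\lambda)\}\le N^\alpha\tau^{1/3-\gamma}$.*

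**Theorem 3** *Fix $\alpha,\gamma>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient algorithm returns, for every single hub instance with linear demand and $\rho\ge1/N$, rates $\lambda$ such that $\mathbb E\{R^*-R(\lambda)\}\le N^\alpha\tau^{1/2-\gamma}$.*

Theorem 2 credits the algorithm with an optimal booking policy at no computational cost, so the difficulty lies in the prices. Its exponent is attained by Algorithm 1. The exponent in Theorem 3 is attained by the deterministic approximation. On the instances in Theorem 3, the policy in Theorem 1 earns at least $R^*-C$ by using rejections.

### 5.2 Reduction with Rejections

We start from an edge assignment problem. We are given a graph with positive integer edge weights $w_e$ and vertex limits $b_v$. We must assign each edge to one of its endpoints so that the total weight assigned to each vertex $v$ is at most $b_v$.

This problem is NP-hard with small weights by the following construction, which is essentially that of Ebenlendr, Krčál and Sgall (2014). Take a formula with $q$ clauses, each with three distinct literals. Create a vertex with limit $q$ for each literal, and join opposite literals by an edge of weight $q$. Create a vertex with limit two for each clause, and join it to its literals by edges of weight one. Call a literal false if it receives its edge of weight $q$. Each clause must send an edge to a literal, and exactly the true literals have room. Hence a feasible assignment exists if and only if the formula is satisfiable.

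Let $Q$ be the larger of $\sum_ew_e$ and a sufficiently large absolute integer constant. Set $\beta=Q^{-9}$, let $t\ge\beta^{-4}$ be an even integer, and set $\tau=t^3$.

For each edge $e$, create an inbound leg with capacity $c_e=t^3+w_et^2$. For each vertex $v$, create an outbound leg with capacity $(b_v+\frac12)t^2$. Leg $e$ carries a local itinerary with price $3-\lambda_e$. For each endpoint $v$ of $e$, a connecting itinerary $ev$ uses legs $e$ and $v$ and has price $1-\beta\lambda_{ev}$. We can take $N=M=Q^9$, regardless of $t$.

To absorb late fluctuations in local demand, one of the two connecting itineraries on a leg must have a high rate. A high rate requires a discount, so it is costly to sell many seats on that itinerary. The other itinerary must then carry almost all of the connecting traffic, which assigns the edge to an endpoint.

**Proof of Theorem 2** Let $\bar V=\sum_e(c_e+\tau)$ and $B=Q^{-6}t$. Proposition 7 in Appendix D gives the following statements.

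**(B.1)** If a feasible assignment exists, then $V^*\ge\bar V-B/2$.

**(B.2)** If $V(\lambda)>\bar V-B$, then assigning each edge $e$ to an endpoint $u$ with the smaller rate $\lambda_{eu}$ is feasible.

Suppose that the algorithm exists. Choose $t$, polynomial in $Q$, so that $2N^\alpha t^{1-3\gamma}<B/2$. By Markov's inequality, the output satisfies $V^*-V(\lambda)<B/2$ with probability at least $1/2$. If a feasible assignment exists, then (B.1) and (B.2) produce one on this event. We can check any assignment directly, so $\mathrm{NP}=\mathrm{RP}$. $\Box$

### 5.3 Reduction without Rejections

We start from the maximum cut problem on a simple graph, which is NP-hard (Garey, Johnson and Stockmeyer, 1976). The graph has $k$ vertices with degrees $d_v$, and its maximum cut has $\chi^*$ edges. We may assume that $k$ exceeds any given absolute constant. Set $w=k^{-4}$ and $\epsilon=k^{-b}$, where $b\ge4$ is an absolute integer constant fixed in Appendix E. Let $\tau\ge\epsilon^{-4}$ be a multiple of $1/\epsilon$.

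Each vertex $v$ has an inbound leg $v^+$ and an outbound leg $v^-$, both with capacity $c_v=\tau(1+(d_v+1)\epsilon)$. A *main* itinerary $v$ uses both legs and has price $3-\lambda_v$. There is a *small* itinerary on each single leg. For each edge $\{u,v\}$, there are two more small itineraries, using $\{u^+,v^-\}$ and $\{v^+,u^-\}$. Small itinerary $j$ has price

$$p_j(\lambda_j)=\frac{|\mathcal L_j|}{2}+\frac w\epsilon\Big(2-\frac{\lambda_j}{\epsilon}\Big).$$

Set $(\lambda_j^0,\phi_j)=(1,1)$ for main itineraries and $(\lambda_j^0,\phi_j)=(\epsilon,w)$ for small ones. Then

$$\Big(p_j(\lambda_j)-\frac{|\mathcal L_j|}2\Big)\lambda_j=\phi_j\Big[1-\Big(\frac{\lambda_j}{\lambda_j^0}-1\Big)^2\Big].\tag{6}$$

The vector $\lambda^0$ fills every leg exactly. By (6), it maximizes the Lagrangian of (2) with multiplier $1/2$ on every leg, so it is indeed the solution to (2). We can take $N=M=\epsilon^{-2}$, which gives $\rho=\epsilon\ge1/N$.

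Any rates $\lambda$ define a random cut. Let $Y_i$ be the total number of requests for small itineraries that use leg $i$. Place $v$ on the positive side if $Y_{v^+}\ge Y_{v^-}$, and on the negative side otherwise. Let $\chi(\lambda)$ be the expected size of this cut. The side of a vertex indicates which of its legs is liable to sell out. When an edge is cut, the sellouts at its two endpoints close the same small itinerary, and their costs overlap.

**Proof of Theorem 3** Let $Z,Z'$ be independent standard normal random variables, and let $\kappa=\mathbb E\min\{[Z]^+,[Z']^+\}>0$. Define

$$F(\lambda)=\frac{\tau\sum_j\phi_j+\sum_vc_v-R(\lambda)}{\sqrt\tau},\qquad F_0=k\,\mathbb E|Z|+w\,\mathbb E[Z]^+\sum_v(d_v+1).$$

Proposition 8 in Appendix E gives the following statements.

**(C.1)** Some $\lambda$ satisfies $F(\lambda)\le F_0-w\kappa\chi^*+w/k$.

**(C.2)** If $F(\lambda)\le k^2$, then $F(\lambda)\ge F_0-w\kappa\chi(\lambda)-6w/k$.

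Suppose that the algorithm exists. Choose $\tau$, polynomial in $k$, so that $2N^\alpha\tau^{-\gamma}\le w/k$. By (C.1) and Markov's inequality, with probability at least $1/2$ the output satisfies

$$F(\lambda)\le F_0-w\kappa\chi^*+2w/k\le k^2.$$

Then (C.2) gives $\chi(\lambda)\ge\chi^*-8/(\kappa k)\ge\chi^*-1/4$. Cut sizes are integers, so the random cut is maximum with probability at least $3/4$. We can sample it within total variation distance $1/4$ in time polynomial in $k$. We thus find a maximum cut with probability at least $1/4$, and $\mathrm{NP}=\mathrm{RP}$. $\Box$

## 6 Conclusions

We studied fixed prices under independent stationary Poisson demand with regular demand curves. Assuming $\mathrm{NP}\ne\mathrm{RP}$ and allowing constants polynomial in $N$, the best loss exponent for efficient algorithms is $1/2$ without rejections and $1/3$ with them. In the second case, stochastic approximation attains the exponent from any starting point, and its loss is bounded when the deterministic demand rates are bounded away from zero. Our comparisons are with fixed price policies and not with dynamic pricing. We leave open the extensions to substitution and correlated demand, and whether the dependence on $\Delta$ can be removed.

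## A Appendix: Proposition 4

**Proposition 4** *For every sales plan $(\mu,z)$ and every $\lambda\in\Lambda$, the inequality in (A.1) holds.*

**Proof** Generate $D_j(\lambda)$ and $D_j(\mu)$ from the same standard normal random variable by Lemma 10 in Appendix G, independently across $j$. Then

$$\mathbb E\big|D_j(\mu)-D_j(\lambda)-\tau(\mu_j-\lambda_j)\big|\le2+\sqrt\tau\,\big|\sqrt{\mu_j}-\sqrt{\lambda_j}\big|\le2+\sqrt{\tau/\mu_j}\,|\mu_j-\lambda_j|.$$

Let $S$ be the sales of the plan, viewed as a function of $D(\mu)$. Let $\nu$ be the dual solution for prices $p(\lambda)$ and demands $D(\lambda)$, and set $\eta_j=[p_j(\lambda_j)-a_j\cdot\nu]^+\in[0,M]$. Since $AS\le c$ and $0\le S\le D(\mu)$,

$$p(\lambda)\cdot S\le\nu\cdot c+\eta\cdot D(\mu)=h(p(\lambda),c,D(\lambda))+\eta\cdot(D(\mu)-D(\lambda)).$$

Taking expectations gives

$$p(\lambda)\cdot z\le H(\lambda)+\tau\,\mathbb E\{\eta\}\cdot(\mu-\lambda)+2nM+M\sum_j\sqrt{\tau/\mu_j}\,|\mu_j-\lambda_j|.\tag{7}$$

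Next, we account for the change in prices. Let $\ell_j=\tau\mu_j-z_j\ge0$. By the bound on $p_j'$ and the strong concavity of $r_j$,

$$\begin{aligned}(p_j(\mu_j)-p_j(\lambda_j))z_j&\le\tau\big[r_j(\mu_j)-p_j(\lambda_j)\mu_j\big]+M\ell_j|\mu_j-\lambda_j|\\&\le\tau\big[r_j'(\lambda_j)-p_j(\lambda_j)\big](\mu_j-\lambda_j)-\frac{\tau}{2M}(\mu_j-\lambda_j)^2+M\ell_j|\mu_j-\lambda_j|.\end{aligned}$$

Add these inequalities to (7), and note that $g_j(\lambda)=r_j'(\lambda_j)-p_j(\lambda_j)+\mathbb E\{\eta_j\}$. The result follows from

$$M\big(\ell_j+\sqrt{\tau/\mu_j}\big)|\mu_j-\lambda_j|\le\frac{\tau}{4M}(\mu_j-\lambda_j)^2+2M^3\Big(\frac{\ell_j^2}{\tau}+\frac1{\mu_j}\Big).\qquad\Box$$

## B Appendix: Proposition 5

The next proof is the compensated coupling argument of Vera and Banerjee (2021). We include it because we need the dependence on the rates. The prices and rates here need not lie on the demand curves.

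**Proposition 5** *For any $p\in[0,M]^n$ and $\lambda\in(0,M]^n$, the booking rule earns at least $\mathbb E\{h(p,c,D(\lambda))\}-C\sum_j1/\lambda_j$ in expectation.*

**Proof** Consider a request for $j$ with time $t$ and capacities $x$ remaining. Let $d$ count the requests that arrive strictly later, and let $d'$ count these together with the current one. Charge the current request $h(p,x,d')-p_j-h(p,x-a_j,d)$ if it is accepted, and $h(p,x,d')-h(p,x,d)$ otherwise. The charges add up to the hindsight revenue minus the revenue of the rule. Removing one request, or one seat on one leg, lowers the value of (3) by at most $M$. Thus, each charge is at most $(m+1)M$.

Let $\theta=\|d'-t\lambda\|_\infty$ and $\zeta=(n\Delta+1)\theta+1$. We claim that the charge is nonpositive if $\zeta\le t\lambda_j/2$. Let $s$ be the solution used by the rule. By Lemma 9 in Appendix F, some optimal solution $s'$ for demands $d'$ satisfies $\|s'-s\|_\infty\le n\Delta\theta$.

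**Case 1.** If $s_j\ge t\lambda_j/2$, then $s_j'\ge1$. Hence $x\ge a_j$ and the rule accepts. Reducing $s_j'$ by one gives a feasible solution for capacities $x-a_j$ and demands $d$.

**Case 2.** If $s_j<t\lambda_j/2$, then the rule rejects. We have $s_j'\le t\lambda_j-\theta-1\le d_j$, so $s'$ is feasible for capacities $x$ and demands $d$.

This proves the claim. Given the arrival of the current request, $d$ is a Poisson vector with mean $t\lambda$. A Poisson random variable with mean $a$ has fourth central moment $a+3a^2$, so $\mathbb E\{\zeta^4\}\le Ct^2$ for $t\ge1$. Markov's inequality gives $\mathbb P\{\zeta>t\lambda_j/2\}\le C/(t^2\lambda_j^4)$. Taking $C\ge M^4$ makes this true for $t<1$ as well. The expected number of requests for $j$ with a positive charge is therefore at most

$$\int_0^\infty\lambda_j\min\Big\{1,\frac{C}{t^2\lambda_j^4}\Big\}\,dt=\frac{2\sqrt C}{\lambda_j}.\qquad\Box$$

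## C Appendix: Proposition 6

**Proposition 6** *With $\psi=\min\{\tau^{1/3},\rho^{-2}\}$, some sales plan satisfies $W(\mu,z)\ge H^*-C\psi$ and $e(\mu,z)\le C\psi$.*

**Proof** Let $\lambda^*$ maximize $H$, and let $s$ be optimal for (3) with prices $p(\lambda^*)$, capacities $c$ and demands $\tau\lambda^*$. By Lemma 9, there is an optimal solution $S^*$ for demands $D(\lambda^*)$ such that $\|S^*-s\|_\infty\le n\Delta\|D(\lambda^*)-\tau\lambda^*\|_\infty$. We construct two plans.

The first plan removes excess demand and then imposes the floor. Set

$$\mu_j=\max\{\delta,\min\{\lambda_j^*,\,s_j/\tau+\delta\}\}.$$

Then $\mu\in\Lambda$ and $s_j\le\tau\mu_j\le s_j+\tau\delta$. Generate $D_j(\mu)$ and $D_j(\lambda^*)$ by evaluating one unit rate Poisson process at times $\tau\mu_j$ and $\tau\lambda_j^*$, independently across $j$. Let $S_j=\min\{S_j^*,D_j(\mu)\}$ and $z=\mathbb E\{S\}$. The random variable

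$$Y=n\Delta\|D(\lambda^*)-\tau\lambda^*\|_\infty+\|D(\mu)-\tau\mu\|_\infty$$

satisfies $\mathbb E\{Y^2\}\le C\tau$.

If $\mu_j=\lambda_j^*$, then the revenue from $j$ is unchanged. If $\mu_j>\lambda_j^*$, then $\mu_j=\delta$ and $S_j=S_j^*$. The price falls by at most $M\delta$ on at most $\tau\delta$ expected sales. If $\mu_j<\lambda_j^*$, then the price does not fall and $\tau\mu_j=s_j+\tau\delta$. In this case,

$$\mathbb E\{S_j^*-S_j\}\le\mathbb E[Y-\tau\delta]^+\le\frac{\mathbb E\{Y^2\}}{\tau\delta}\le\frac C\delta.$$

Hence $W(\mu,z)\ge H^*-C(\tau\delta^2+1/\delta)$. Also, $S_j\ge s_j-Y$, so $0\le\tau\mu_j-z_j\le\tau\delta+C\sqrt\tau$. This gives $e(\mu,z)\le C(\tau\delta^2+1/\delta)$. By the definition of $\delta$, the first plan has loss and error at most $C\tau^{1/3}$.

The second plan is $(\lambda^*,\mathbb E\{S^*\})$, provided that $\lambda^*\in\Lambda$. Let $y=\mathbb E\{S^*\}/\tau$ and $\ell_j=\tau(\lambda_j^*-y_j)\ge0$. The vector $y$ is feasible for (2). Using (1), followed by strong concavity and the optimality of $\lambda^0$, we obtain

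$$H^*=\tau\sum_jy_jp_j(\lambda_j^*)\le\tau\sum_jr_j(\lambda_j^0)-\frac{\tau}{2M}\|y-\lambda^0\|^2-\frac1{2M}\sum_jy_j\ell_j.\tag{8}$$

On the other hand, the sales $\min\{D_j(\lambda^0),\tau\lambda_j^0\}$ are feasible in hindsight. Thus, $H^*\ge\tau\sum_jr_j(\lambda_j^0)-C\sqrt\tau$. It follows that, for some $C_0\ge1$ polynomial in $N$,

$$\tau\|y-\lambda^0\|^2+\sum_jy_j\ell_j\le C_0\sqrt\tau.$$

If $\sqrt\tau\le4C_0\rho^{-2}$, then $\tau^{1/3}\le4C_0\psi$ and the first plan suffices. Otherwise, the last inequality gives $\lambda_j^*\ge y_j\ge\rho/2\ge\tau^{-1/4}\ge\delta$ and $\ell_j\le2C_0\sqrt\tau/\rho$. The second plan is then admissible, has value $H^*$ and has error at most $C(\rho^{-1}+\rho^{-2})\le C\rho^{-2}$. We use it when $\rho^{-2}<\tau^{1/3}$, and use the first plan otherwise. $\Box$

## D Appendix: Proposition 7

**Proposition 7** *The instance in Section 5.2 satisfies (B.1) and (B.2).*

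**Proof** We use $K$ for absolute constants. Let $D$ and $S$, with the appropriate subscripts, denote total requests and sales. Let $X_e$ be the number of unsold seats on leg $e$. Substituting $\sum_{v\in e}S_{ev}=c_e-S_e-X_e$ shows that $\bar V$ minus the expected revenue equals

$$\sum_e\Big\{\big[\tau-(2-\lambda_e)\mathbb ES_e\big]+\mathbb EX_e+\beta\sum_{v\in e}\lambda_{ev}\mathbb ES_{ev}\Big\}.\tag{9}$$

With $O_e=D_e-S_e$, the term in square brackets equals $\tau(1-\lambda_e)^2+(2-\lambda_e)\mathbb EO_e$. It is nonnegative for $\lambda_e\le2$, and its form in (9) shows that it is at least $\tau$ for $\lambda_e>2$.

**Statement (B.1).** Fix a feasible assignment. For an edge $e=\{u,v\}$ assigned to $u$, set

$$\lambda_e=1,\qquad\lambda_{eu}=\frac{w_e-\beta}{t},\qquad\lambda_{ev}=\frac1{\beta t}.$$

Any Poisson random variable $Y$ with mean at most $3t^3$ satisfies

$$\mathbb E\big[|Y-\mathbb EY|-\beta t^2\big]^+\le\frac{\mathbb E(Y-\mathbb EY)^4}{(\beta t^2)^3}\le30\beta^{-3}\le30\beta t.\tag{10}$$

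Consider an auxiliary problem on leg $e$ alone. Its first class merges itineraries $e$ and $eu$ and has price two. Its second class is itinerary $ev$ and has price one. The class demands satisfy $\mathbb ED^1=c_e-\beta t^2$ and $\mathbb E\{D^1+D^2\}\ge c_e+\beta t^2$.

If $O^1$ first class requests are rejected, then the auxiliary revenue is $D^1+c_e-(O^1+X_e)$. In hindsight, the smallest value of $O^1+X_e$ is $[D^1-c_e]^++[c_e-D^1-D^2]^+$. Its mean is at most $K\beta t$ by (10). Proposition 5 applies to the auxiliary problem with $N=2$. Under the booking rule, we therefore have

$$\mathbb E\{O^1+X_e\}\le K\beta t.\tag{11}$$

Run these auxiliary rules on all inbound legs, ignoring the outbound capacities for the moment. The resulting sales satisfy $O_e\le O^1$, $S_{eu}\le D_{eu}$ and $S_{ev}\le c_e-D^1+O^1$. By (11), the term for edge $e$ in (9) is at most

$$K\beta t+\beta w_e^2t+\frac1t(\beta t^2+K\beta t).$$

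The sum over all edges is at most $KQ^2\beta t$.

To obtain a feasible policy, keep running the auxiliary rules unchanged, but refuse any request whose outbound leg is full. By (10) and (11), both $\mathbb E[S_{eu}-w_et^2]^+$ and $\mathbb E[S_{ev}-2\beta t^2]^+$ are at most $K\beta t$. At any vertex $v$, the thresholds in these expressions add up to at most $(b_v+2Q\beta)t^2$, which is below the capacity. Thus, at most $KQ\beta t$ additional requests are refused in expectation, each with price at most one. We conclude that $V^*\ge\bar V-KQ^{-7}t\ge\bar V-B/2$.

**Statement (B.2).** Take a policy for which (9) is at most $B$, and note that $1\le B<\tau$. Fix $e=\{u,v\}$ with $\lambda_{eu}\le\lambda_{ev}$. Every term in (9) is nonnegative. Hence $\lambda_e\le2$ and $|\lambda_e-1|\le\sqrt{B/\tau}=Q^{-3}/t\le1/2$. It follows that

$$\mathbb E|D_e+S_{eu}+S_{ev}-c_e|=\mathbb E|O_e-X_e|\le2B.\tag{12}$$

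In particular,

$$\mathbb E\{S_{eu}+S_{ev}\}\ge c_e-\tau\lambda_e-2B\ge(w_e-3Q^{-3})t^2.\tag{13}$$

Consider the last $\theta=100B^2\le\tau$ time units. The number $D'$ of local requests on leg $e$ in this interval is independent of the earlier history, and is Poisson with mean at least $\theta/2$. A standard normal $Z$ satisfies $\mathbb E|x+Z|\ge\mathbb E|Z|>0.79$ for every $x$. Lemma 10 thus gives

$$\mathbb E|x+D'|\ge0.79\sqrt{\theta/2}-1\ge4B\qquad\text{for every }x.$$

The connecting sales on leg $e$ in this interval have mean at most $2\lambda_{ev}\theta$. Conditioning on the earlier history in (12), we obtain $2B\ge4B-2\lambda_{ev}\theta$. Therefore, $\lambda_{ev}\ge1/(100B)$.

The last term in (9) now gives $\mathbb ES_{ev}\le100B^2/\beta=100Q^{-3}t^2$. By (13), $\mathbb ES_{eu}\ge(w_e-103Q^{-3})t^2$. Adding over the edges assigned to $u$ and using the capacity of leg $u$, their total weight is at most $b_u+\frac12+103Q^{-2}<b_u+1$. The weights are integers, so the assignment is feasible. $\Box$

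## E Appendix: Proposition 8

**Proposition 8** *For a sufficiently large absolute constant $b$, the instance in Section 5.3 satisfies (C.1) and (C.2).*

**Proof** We use $P$ for quantities bounded by a universal polynomial in $k$ that does not depend on $b$, $\epsilon$ or $\tau$.

Let $T_j$ be the first time that a leg of itinerary $j$ sells out, with $T_j=\tau$ if none does. Let $U_j=\tau-T_j$, let $O_j$ be the number of lost requests for $j$, and let $X_i$ be the number of unsold seats on leg $i$. Since $T_j$ is a stopping time, $O_j$ is conditionally Poisson with mean $\lambda_jU_j$, and the expected sales of $j$ are $\lambda_j\mathbb ET_j$. Counting the seats sold and using (6), we obtain

$$\sqrt\tau F(\lambda)=\sum_j\phi_j\mathbb EU_j+\frac12\sum_i\mathbb EX_i+\sum_j\phi_j\Big(\frac{\lambda_j}{\lambda_j^0}-1\Big)^2\mathbb ET_j.\tag{14}$$

We first estimate the terms in (14) for rates that satisfy

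$$\mathbb EU_j\le k^6\sqrt\tau\quad\text{and}\quad\Big(\frac{\lambda_j}{\lambda_j^0}-1\Big)^2\le\frac{2k^6}{\sqrt\tau}\qquad\text{for all }j.\tag{15}$$

Because $\sqrt\tau\ge\epsilon^{-2}\ge k^8$, these conditions imply $\lambda_j/\lambda_j^0\in[1/2,3/2]$.

**Main itineraries.** Use Lemma 10 to generate the demand $D_v$ for main itinerary $v$ from a standard normal $Z_v$, and then draw its arrival times uniformly. The variables $Z_v$ are independent of each other and of all requests for small itineraries. Define

$$\Xi_v=D_v+\max\{Y_{v^+},Y_{v^-}\}-c_v,$$

$$x_v=\frac{\tau\lambda_v+\max\{\mathbb EY_{v^+},\mathbb EY_{v^-}\}-c_v}{\sqrt\tau},\qquad y_v=\frac{|\mathbb EY_{v^+}-\mathbb EY_{v^-}|}{\sqrt\tau}.$$

Each $Y_i$ has variance at most $P\epsilon\tau$. Also, $|\lambda_v-1|\le P\tau^{-1/4}$ and $\tau^{1/4}\le\sqrt{\epsilon\tau}$. Therefore,

$$\mathbb E\big|\Xi_v-\sqrt\tau(x_v+Z_v)\big|\le P\sqrt{\epsilon\tau}.\tag{16}$$

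Let $J$ be the total number of lost requests for small itineraries, and let $J_i\le J$ count those that use leg $i$. By (15), $\mathbb EJ\le P\epsilon\sqrt\tau$. For $i\in\{v^+,v^-\}$,

$$X_i=c_v-D_v-Y_i+O_v+J_i.\tag{17}$$

Both of these quantities are nonnegative, and one is zero if $O_v>0$. Hence $[\Xi_v]^+-J\le O_v\le[\Xi_v]^+$. Moreover,

$$\mathbb E|O_v-U_v|\le\sqrt{\lambda_v\mathbb EU_v}+|\lambda_v-1|\,\mathbb EU_v\le P\tau^{1/4}.$$

Together with (16), these bounds give

$$\mathbb E\big|U_v/\sqrt\tau-[x_v+Z_v]^+\big|\le P\sqrt\epsilon.\tag{18}$$

By (17) and the bounds on $O_v$, the average of $X_{v^+}$ and $X_{v^-}$ differs from $[-\Xi_v]^++\frac12|Y_{v^+}-Y_{v^-}|$ by at most $J$. Combining this with (16) and (18), we obtain

$$\Big|\frac{\mathbb EU_v+\frac12\mathbb E\{X_{v^+}+X_{v^-}\}}{\sqrt\tau}-\mathbb E|x_v+Z|-\frac{y_v}2\Big|\le P\sqrt\epsilon.\tag{19}$$

**Small itineraries.** Let $i(v)\in\{v^+,v^-\}$ be the leg corresponding to the side of $v$ in the random cut. Let $\mathcal G$ be the event that $|Y_{v^+}-Y_{v^-}|>J$ for every $v$.

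Markov's inequality gives $\mathbb P\{J\ge\epsilon^{3/4}\sqrt\tau\}\le P\epsilon^{1/4}$. The small itinerary that uses only $v^+$ contributes an independent Poisson term with mean at least $\epsilon\tau/2$ to $Y_{v^+}-Y_{v^-}$. Every point mass of a Poisson distribution with mean $a$ is at most $1/\sqrt a$. Hence $\mathbb P\{|Y_{v^+}-Y_{v^-}|\le\epsilon^{3/4}\sqrt\tau\}\le P\epsilon^{1/4}$, and

$$\mathbb P\{\mathcal G^c\}\le P\epsilon^{1/4}.$$

On $\mathcal G$, equation (17) shows that the leg of $v$ other than $i(v)$ ends with more seats than $i(v)$, so it never sells out. Thus, on $\mathcal G$, every small itinerary satisfies $U_j=\max\{U_v:i(v)\in\mathcal L_j\}$, where an empty maximum is zero.

Define $\tilde U_j=\max\{[Z_v]^+:i(v)\in\mathcal L_j\}$, and write $v\sim j$ if $j$ uses a leg of $v$. Using (18) on $\mathcal G$ and the Cauchy-Schwarz inequality for $\tilde U_j$ on $\mathcal G^c$, we obtain

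$$\mathbb EU_j/\sqrt\tau\ge\mathbb E\tilde U_j-\sum_{v\sim j}|x_v|-P\epsilon^{1/8}.\tag{20}$$

If all $x_v$ are zero and $\mathbb EU_j^2\le2\tau$, then applying the Cauchy-Schwarz inequality to $U_j$ instead gives

$$\mathbb EU_j/\sqrt\tau\le\mathbb E\tilde U_j+P\epsilon^{1/8}.\tag{21}$$

The two single leg itineraries at $v$ contribute $[Z_v]^+$ to $\sum_j\tilde U_j$. The two itineraries of an edge $\{u,v\}$ contribute $[Z_u]^++[Z_v]^+$ if the edge is not cut, and $\max\{[Z_u]^+,[Z_v]^+\}$ if it is cut. The cut is independent of the variables $Z_v$, so

$$\sum_{j\text{ small}}\mathbb E\tilde U_j=\mathbb E[Z]^+\sum_v(d_v+1)-\kappa\chi(\lambda).\tag{22}$$

**Statement (C.2).** Suppose that $F(\lambda)\le k^2$. All terms in (14) are nonnegative and $\phi_j\ge k^{-4}$. Hence $\mathbb EU_j\le k^6\sqrt\tau$, which gives $\mathbb ET_j\ge\tau/2$, and (15) follows. At most $2k$ small itineraries use the legs of any vertex. Substituting (19), (20) and (22) into (14) gives

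$$F(\lambda)\ge F_0-w\kappa\chi(\lambda)+\sum_v\big[\mathbb E|x_v+Z|-\mathbb E|Z|-2kw|x_v|\big]-P\epsilon^{1/8}.$$

The function $\mathbb E|x+Z|$ is even and convex. Its second derivative is twice the normal density, which exceeds $2/5$ on $[-1,1]$. Therefore, $\mathbb E|x+Z|-\mathbb E|Z|\ge\frac15\min\{x^2,|x|\}$. Since $2kw\le1/5$, each term in square brackets is at least $-5k^2w^2$. Consequently,

$$F(\lambda)\ge F_0-w\kappa\chi(\lambda)-5w/k-P\epsilon^{1/8}.\tag{23}$$

**Statement (C.1).** Fix a maximum cut and start from $\lambda^0$. At every vertex, lower the rate of the single leg itinerary on the leg opposite to the side of that vertex by $\epsilon^{1/4}/\sqrt\tau$. Then $x_v=0$ and $y_v=\epsilon^{1/4}$. For every $j$,

$$(\lambda_j/\lambda_j^0-1)^2\le\epsilon^{-3/2}/\tau\le\sqrt\epsilon/\sqrt\tau.$$

This gives the second condition in (15) and bounds the last sum in (14) by $P\sqrt{\epsilon\tau}$.

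For the first condition, consider a leg with total request rate $\sigma$. We have $\sigma\ge1$, and $\tau\sigma$ is at most the capacity. Let $U$ be the length of time for which the leg is sold out, and let $O$ count its requests during that time. Then $O$ is conditionally Poisson with mean $\sigma U$. It is also at most the positive part of the total requests for the leg minus their mean. Hence $\sigma^2\mathbb EU^2\le\mathbb EO^2\le\tau\sigma$. Each itinerary has at most two legs, so $\mathbb EU_j^2\le2\tau$. Thus, both (15) and (21) apply.

By Chebyshev's inequality, each vertex falls on its intended side with probability at least $1-P\sqrt\epsilon$. Therefore, $\chi(\lambda)\ge\chi^*-P\sqrt\epsilon$. Substituting (19), (21) and (22) into (14) gives

$$F(\lambda)\le F_0-w\kappa\chi^*+P\epsilon^{1/8}.\tag{24}$$

Finally, choose $b$ so that $P\epsilon^{1/8}\le w/k$ in (23) and (24). This proves both statements. $\Box$

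## F Appendix: Theorem 5 in Cook, Gerards, Schrijver and Tardos (1986)

Let $B$ be an integer matrix with $n$ columns whose subdeterminants are at most $\Delta$ in absolute value. Suppose that $\max\{p\cdot s:Bs\le f\}$ and $\max\{p\cdot s:Bs\le f'\}$ both have optimal solutions. The linear programming part of the theorem states that every optimal solution of the first problem is within $n\Delta\|f-f'\|_\infty$, in the maximum norm, of some optimal solution of the second. Appending the rows of $I$ and $-I$ to $A$ does not increase $\Delta$, so we have the following lemma.

**Lemma 9** *Let $x,d,d'\ge0$. For every optimal solution $s$ to (3) with demands $d$, there is an optimal solution $s'$ with demands $d'$, and the same prices and capacities, such that $\|s-s'\|_\infty\le n\Delta\|d-d'\|_\infty$.*

## G Appendix: Theorem 1.1 in Goldstein (2010)

Let $X_1,\ldots,X_k$ be independent with mean zero, finite absolute third moments and total variance $\sigma^2>0$. The theorem states that the $L^1$ distance between the distribution function of $\sum_iX_i/\sigma$ and the standard normal distribution function is at most $\sigma^{-3}\sum_i\mathbb E|X_i|^3$.

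**Lemma 10** *Let $Z$ be standard normal. For every $a\ge0$, there is a function $f_a$ such that $f_a(Z)$ is Poisson with mean $a$ and $\mathbb E|f_a(Z)-a-\sqrt aZ|\le1$.*

**Proof** The case $a=0$ is immediate. For $a>0$, let each $X_i$ be a centered Poisson random variable with variance $a/k$. Their sum is a centered Poisson random variable with variance $a$, and $k\,\mathbb E|X_1|^3\to a$ as $k\to\infty$. The $L^1$ distance in the theorem is therefore at most $a^{-1/2}$. This distance equals the mean absolute difference under the quantile coupling. Taking $f_a$ from that coupling and multiplying by $\sqrt a$ proves the lemma. $\Box$
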